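# A short proof of strong convergence of a modified Mann scheme for step sizes below 2α, with counterexamples at 2α

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bagherboum and Razani studied a modified Mann scheme in a real Hilbert space, built from a sequence of nonexpansive mappings and an $\alpha$-inverse strongly monotone mapping with step size $\lambda$. Under conditions on the parameters and on the limit of the mappings, their main theorem asserts strong convergence to the common solution of least norm for $0<\lambda\le 2\alpha$. We give a short self-contained proof for $0<\lambda<2\alpha$, under weaker hypotheses. It uses one recursive inequality and one weak limit, and needs no preliminary proof of boundedness or asymptotic regularity. For $\lambda=2\alpha$ the assertion is false, even on the real line. At that step size we give a sufficient condition for the conclusion, which is also necessary when the sequence of mappings is constant.

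**Keywords:** Mann iteration, nonexpansive mapping, variational inequality, minimum-norm solution.

**MSC(2010):** Primary: 47H09; Secondary: 47J20, 47J25.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. We call $S:C\to H$ *nonexpansive* when $\|Sx-Sy\|\le\|x-y\|$ on $C$. Its set of fixed points $Fix(S)$ is then closed and convex.

The *metric projection* $P_C$ is nonexpansive, and $P_Cf$ is the only point of $C$ that satisfies
$$\langle f-P_Cf,\;c-P_Cf\rangle\le0,\qquad\forall c\in C. \tag{1.1}$$
We also use the identity
$$\|(1-t)f+tg\|^2=(1-t)\|f\|^2+t\|g\|^2-t(1-t)\|f-g\|^2. \tag{1.2}$$

For $A:C\to H$, let $VI(C,A)$ be the set of $x\in C$ with $\langle Ax,c-x\rangle\ge0$ for every $c\in C$. Given a step size $\lambda>0$, we always write
$$R:=I-\lambda A.$$
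By (1.1), $VI(C,A)=Fix(P_CR)$. For $\alpha>0$, the mapping $A$ is *$\alpha$-inverse strongly monotone* when $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$. In that case, expanding the square gives
$$\|Rx-Ry\|^2\le\|x-y\|^2-\lambda(2\alpha-\lambda)\|Ax-Ay\|^2, \tag{1.3}$$
so $R$ is nonexpansive for $0<\lambda\le2\alpha$.

The iteration $x_{n+1}=(1-\alpha_n)x_n+\alpha_nSx_n$ goes back to Mann [9] in 1953. In 1967, Halpern [7] obtained strong convergence by pulling the iterates towards a fixed anchor. In 2003, Takahashi and Toyoda [13] replaced $S$ in Mann's iteration by $SP_C(I-\lambda_nA)$ and proved weak convergence to a point of $Fix(S)\cap VI(C,A)$. In 2009, Yao, Liou and Marino [16] obtained strong convergence for a Mann iteration containing a factor $1-\lambda_n$.

In 2014, Bagherboum and Razani [2] combined these ideas. They took an $\alpha$-inverse strongly monotone $A:C\to H$, nonexpansive mappings $S_n:C\to C$, sequences $\{\alpha_n\},\{\lambda_n\}$ in $(0,1)$ and $x_1\in C$, and defined
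$$\begin{cases}y_n:=P_C[(1-\lambda_n)Rx_n],\\ x_{n+1}:=(1-\alpha_n)x_n+\alpha_nS_ny_n,\qquad n\ge1.\end{cases}\tag{1.4}$$
Their hypotheses are the following.

- **(C1)** $0<\liminf_n\alpha_n\le\limsup_n\alpha_n<1$.
- **(C2)** $\lambda_n\to0$ and $\sum_n\lambda_n=\infty$.
- **(C3)** $\sum_n\sup_{x\in B}\|S_{n+1}x-S_nx\|<\infty$ for every bounded $B\subseteq C$.
- **(C4)** The pointwise limit $S$ of $\{S_n\}$ satisfies $Fix(S)=\bigcap_nFix(S_n)$, and $\Omega:=Fix(S)\cap VI(C,A)$ is nonempty.

By (C3), each sequence $\{S_nx\}$ is Cauchy, so $S:C\to C$ exists and is nonexpansive. The main theorem of [2], Theorem 2.1 there, asserts that $x_n\to\omega:=P_\Omega0$ whenever $0<\lambda\le2\alpha$. Its proof first bounds the iterates. It then applies Suzuki's lemma [12], shows in turn that $Ax_n-A\omega$ and $x_n-y_n$ tend to zero, and identifies weak limits by means of a maximal monotone operator.

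Other methods are known for related schemes. Boţ and Meier [5] prove boundedness and then asymptotic regularity, using summability conditions on the parameters. Maingé [8] introduced a lemma on non-monotone real sequences that avoids proving asymptotic regularity in advance. This approach was developed by Saejung and Yotkaew [11], and by Aoyama and Toyoda [1] for sequences of mappings. Barros et al. [3] use a related lemma in finite dimensions.

In this paper we prove the theorem of [2] for $0<\lambda<2\alpha$ without any of these steps (Corollary 2.2). **The remaining case $\lambda=2\alpha$ cannot be proved, because it is false.** The iterates may converge to a point outside $\Omega$ (Example 4.1) or fail to converge (Example 4.2). The argument in [2] breaks where $Ax_n-Ax\to0$ is deduced from an estimate carrying the factor $2\alpha-\lambda$. Section 3 gives additional assumptions under which the conclusion holds at this step size.

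Several ingredients of our proof are known. For $q=\omega$, inequality (2.1) below is a rearrangement of the last estimate for $\|y_n-\omega\|^2$ in [2]. Absorbing a residual divided by $\lambda_n$ into the error term of a recursion is a device from the literature on proximal point algorithms; we recall it from [14], which may not be its origin. The weak limit argument is Opial's [10], and the last lines of the proof are the usual proof of Xu's lemma [15]. Lemma 1.2 is a case of a principle of Bruck and Reich [6] on fixed points of compositions.

The simplification comes from two choices. First, we write the error term with $\|q\|^2-\|y_n\|^2$, so that $y_n$ is automatically bounded at every index where the error is positive. Second, we work with the single mapping $P_CRS$, so that only one residual has to be controlled.

We need two elementary lemmas.

**Lemma 1.1.** *Let $f,g\in H$ and $t\in[0,1)$. Put $y=P_C[(1-t)f]$ and $v=P_Cg$. Then*
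$$\|y-v\|^2+(1-t)\|(y-v)-(f-g)\|^2\le(1-t)\|f-g\|^2+t\big(\|v\|^2-\|y\|^2\big).$$

*Proof.* By (1.1), $\langle y-(1-t)f,y-v\rangle\le0$ and $\langle g-v,y-v\rangle\le0$. Adding $1-t$ times the second inequality to the first gives
$$(1-t)\langle(y-v)-(f-g),\,y-v\rangle+t\langle y,\,y-v\rangle\le0.$$
Now apply $2\langle\xi,\eta\rangle=\|\xi\|^2+\|\eta\|^2-\|\xi-\eta\|^2$ to both inner products. $\square$

**Lemma 1.2.** *Let $A:C\to H$ be $\alpha$-inverse strongly monotone and $0<\lambda<2\alpha$. Let $S:C\to C$ be nonexpansive with $\Omega=Fix(S)\cap VI(C,A)\ne\emptyset$. Then $Fix(P_CRS)=\Omega$.*

*Proof.* Clearly $\Omega\subseteq Fix(P_CRS)$. Let $z=P_CRSz$, put $x=Sz$, and take $p\in\Omega$. Apply Lemma 1.1 with $t=0$, $f=Rx$, $g=Rp$, and then use (1.3) and $\|x-p\|\le\|z-p\|$. This gives
$$\|z-p\|^2+\|z-x+\lambda(Ax-Ap)\|^2\le\|z-p\|^2-\lambda(2\alpha-\lambda)\|Ax-Ap\|^2.$$
Hence $Ax=Ap$ and $z=x$. Thus $Sz=z$ and $P_CRz=z$. $\square$

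## 2. Iterative scheme and strong convergence

This section contains the convergence proof. We state the result in a form that also applies when $\lambda=2\alpha$.

**Theorem 2.1.** *Let $A:C\to H$ be $\alpha$-inverse strongly monotone and $0<\lambda\le2\alpha$. Let $S_n:C\to C$ be nonexpansive mappings that converge pointwise to $S$, and let $\{\alpha_n\},\{\lambda_n\}$ be sequences in $(0,1)$. Assume that*

1. *$\lambda_n/(1-\alpha_n)\to0$ and $\sum_n\alpha_n\lambda_n=\infty$;*
2. *$Fix(P_CRS)$ is nonempty, and its point $q$ of least norm satisfies $S_nq=Sq$ for all $n$.*

*Then, for every $x_1\in C$, the sequence $\{x_n\}$ defined by (1.4) converges strongly to $Sq$.*

*Proof.* Put $u=Sq$, so that $q=P_CRu$ and $u=S_nq$. Write $a_n=\|x_n-u\|^2$ and $d_n=\|x_n-S_ny_n\|$. Since $S_n$ and $R$ are nonexpansive, Lemma 1.1 with $t=\lambda_n$, $f=Rx_n$, $g=Ru$ gives
$$\|S_ny_n-u\|^2\le\|y_n-q\|^2\le(1-\lambda_n)a_n+\lambda_n\big(\|q\|^2-\|y_n\|^2\big).\tag{2.1}$$
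By (1.2), $a_{n+1}=(1-\alpha_n)a_n+\alpha_n\|S_ny_n-u\|^2-\alpha_n(1-\alpha_n)d_n^2$. Therefore
$$a_{n+1}\le(1-\alpha_n\lambda_n)a_n+\alpha_n\lambda_nb_n,\qquad b_n:=\|q\|^2-\|y_n\|^2-\frac{1-\alpha_n}{\lambda_n}\,d_n^2.\tag{2.2}$$

Fix $\varepsilon>0$. We claim that $b_n\le\varepsilon$ for all large $n$. Otherwise, for infinitely many $n$,
$$\|y_n\|^2<\|q\|^2-\varepsilon\qquad\text{and}\qquad d_n^2<\frac{\lambda_n}{1-\alpha_n}\|q\|^2.$$
Along a subsequence of these indices, $d_n\to0$ and $y_n\rightharpoonup z$, where $z\in C$ and $\|z\|<\|q\|$. Put $w=P_CRSz$. Along the same subsequence,
$$\begin{aligned}\|y_n-w\|&\le\|(1-\lambda_n)Rx_n-RSz\|\le\|x_n-Sz\|+\lambda_n\|RSz\|\\&\le d_n+\|y_n-z\|+\|S_nz-Sz\|+\lambda_n\|RSz\|=\|y_n-z\|+o(1).\end{aligned}$$
The subsequence is bounded, so we may square this inequality to get
$$\|z-w\|^2+2\langle y_n-z,z-w\rangle=\|y_n-w\|^2-\|y_n-z\|^2\le o(1).$$
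The inner product tends to $0$, and hence $z=w$. Thus $z$ is a fixed point of $P_CRS$ of smaller norm than $q$. This contradiction proves the claim.

Choose $N$ with $b_n\le\varepsilon$ for $n\ge N$. For such $n$, (2.2) gives $a_{n+1}-\varepsilon\le(1-\alpha_n\lambda_n)(a_n-\varepsilon)$, whence
$$a_{n+1}\le\varepsilon+a_N\prod_{k=N}^n(1-\alpha_k\lambda_k).$$
The product tends to $0$ because $\sum_k\alpha_k\lambda_k=\infty$. Since $\varepsilon$ is arbitrary, $a_n\to0$. $\square$

**Corollary 2.2** (Theorem 2.1 of [2], for $\lambda<2\alpha$). *Let $A:C\to H$ be $\alpha$-inverse strongly monotone and $0<\lambda<2\alpha$. Let $S_n:C\to C$ be nonexpansive, let $\{\alpha_n\},\{\lambda_n\}$ be sequences in $(0,1)$, and assume (C1)–(C4). Then, for every $x_1\in C$, the sequence $\{x_n\}$ defined by (1.4) converges strongly to $\omega=P_\Omega0$.*

*Proof.* Conditions (C1) and (C2) imply condition (1) of Theorem 2.1. By Lemma 1.2, $q=\omega$. By (C4), $S_n\omega=\omega=S\omega$, which is condition (2). Hence $x_n\to S\omega=\omega$. $\square$

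**Remark 2.3.** The same proof allows (C3) to be replaced by pointwise convergence of $\{S_n\}$. It also allows (C1) and (C2) to be replaced by condition (1) of Theorem 2.1, which permits $\alpha_n\to0$ or $\alpha_n\to1$.

## 3. Applications

We now apply Theorem 2.1 to the step size $\lambda=2\alpha$ and to resolvents. Corollary 2.2 does not depend on this section.

**3.1. The step size $\lambda=2\alpha$.** Here $Fix(P_CRS)$ can be larger than $\Omega$. This does not happen if $S$ is *averaged*, that is, if $S=(1-\theta)I+\theta V$ for some $\theta\in(0,1)$ and some nonexpansive $V:C\to H$.

**Lemma 3.1.** *If $S$ is averaged, Lemma 1.2 also holds for $\lambda=2\alpha$.*

*Proof.* Let $z=P_CRSz$ and $p\in\Omega$. Then $Vp=p$ and $P_CRp=p$, so (1.2) gives
$$\|z-p\|^2\le\|Sz-p\|^2\le\|z-p\|^2-\theta(1-\theta)\|z-Vz\|^2.$$
Hence $Sz=z$, and then $P_CRz=z$. The reverse inclusion is clear. $\square$

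**Theorem 3.2.** *Assume the hypotheses of Corollary 2.2, but with $\lambda=2\alpha$. Let $q$ be the point of least norm in $Fix(P_CRS)$.*

1. *If $q=\omega$, then $x_n\to\omega$. In particular, this holds when $S$ is averaged.*
2. *If $S_n=S$ for all $n$, then $x_n\to Sq$, and $Sq=\omega$ if and only if $q=\omega$.*

*Proof.* The point $q$ exists because the closed convex set $Fix(P_CRS)$ contains $\Omega$. In both cases $S_nq=Sq$ for all $n$, so $x_n\to Sq$ by Theorem 2.1. If $q=\omega$, then $Sq=\omega$. Conversely, $Sq=\omega$ gives $q=P_CRSq=P_CR\omega=\omega$. The statement about averaged $S$ follows from Lemma 3.1. $\square$

**3.2. Maximal monotone operators.** Let $T$ be a maximal monotone operator on $H$ whose domain lies in $C$. We use the following standard facts [4, Chapter 23]. For $r>0$, the resolvent $J_r=(I+rT)^{-1}$ is a single-valued mapping from $H$ into $C$, the mapping $2J_r-I$ is nonexpansive, and $Fix(J_r)=T^{-1}(0)$. Moreover,
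$$\|J_sx-J_rx\|\le|1-s/r|\,\|x-J_rx\|,\qquad r,s>0,\ x\in H.\tag{3.1}$$
The next result shows that Theorem 3.7 of [2] remains true on the whole range of step sizes stated there.

**Theorem 3.3.** *Let $T$ be as above, let $A:C\to H$ be $\alpha$-inverse strongly monotone, and let $0<\lambda\le2\alpha$. Assume that $T^{-1}(0)\cap VI(C,A)\ne\emptyset$, that $\{\alpha_n\},\{\lambda_n\}\subset(0,1)$ satisfy (C1) and (C2), and that $0<r_n\to r>0$. Then the sequence $\{x_n\}$ defined by (1.4) with $S_n=J_{r_n}$ converges strongly to $P_{T^{-1}(0)\cap VI(C,A)}0$.*

*Proof.* By (3.1), $S_n$ converges pointwise to $S=J_r$, which is averaged. Lemmas 1.2 and 3.1 give $Fix(P_CRS)=T^{-1}(0)\cap VI(C,A)$. Every point of this set is fixed by $S$ and by all $S_n$, so Theorem 2.1 applies. $\square$

## 4. Numerical examples

The following examples satisfy every hypothesis of Theorem 2.1 of [2], but not its conclusion. In both we take
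$$C=H=\mathbb R,\quad Ax=x-1,\quad\alpha=1,\quad\lambda=2,\quad\alpha_n=\tfrac12,\quad\lambda_n=\tfrac1{n+1}.$$
Then $Rx=2-x$ and $VI(C,A)=\{1\}$, and (C1) and (C2) hold.

**Example 4.1.** Let $S_nx=Sx=2-x$. Then (C3) and (C4) hold, with $\Omega=\{1\}$. Starting from $x_1=2$, the scheme gives $y_n=0$ and $x_n=2$ for all $n$. Thus $x_n\to2\notin\Omega$. This agrees with Theorem 3.2(2), since $P_CRS=I$, $q=0$ and $Sq=2$.

With varying mappings, the iterates need not converge at all. In particular, the assumption $S_nq=Sq$ cannot be dropped from Theorem 2.1.

**Example 4.2.** For numbers $c_n\in\{0,1\}$ to be chosen, put
$$\rho_n=\frac1{1+c_n\lambda_n},\qquad S_nx=1-\rho_n(x-1).$$
Each $S_n$ is nonexpansive with $Fix(S_n)=\{1\}$, and $S_nx\to2-x$. Hence (C4) holds. Fix any $x_1$. In terms of $v_n=x_n-1$, the scheme reads
$$v_{n+1}=v_n+\tfrac12\rho_n\lambda_n\big(1-(1+c_n)v_n\big).$$
If $c_n$ were equal to $c$ from some index on, each later step would multiply $v_n-1/(1+c)$ by a factor in $[1-\lambda_n,\,1-\lambda_n/4]$. Then $v_n$ would tend to $1/(1+c)$.

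We can therefore choose indices $1=n_1<n_2<\cdots$ inductively as follows. Set $c_n=k\bmod2$ for $n_k\le n<n_{k+1}$, and take $n_{k+1}\ge2n_k$ so large that
$$\Big|v_{n_{k+1}}-\frac1{1+c_{n_k}}\Big|<\frac18.$$
These values of $v_n$ lie alternately below $5/8$ and above $7/8$, so $\{x_n\}$ diverges. Finally, (C3) holds because $|S_{n+1}x-S_nx|=|\rho_{n+1}-\rho_n|\,|x-1|$ and
$$\sum_n|\rho_{n+1}-\rho_n|\le\sum_n|c_{n+1}\lambda_{n+1}-c_n\lambda_n|\le\sum_n(\lambda_n-\lambda_{n+1})+\sum_k\lambda_{n_k}<\infty.$$
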